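# Defeating a Candidate by Changing Voter Perceptions Is ∃ℝ-Complete under $l_p$ for Every Rational $p>1$ Other Than 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Misinformation can defeat a candidate by shifting where voters believe the candidate stands. Wu, Estornell, Kong and Vorobeychik modeled this attack in spatial elections. For real-valued issues, they stated that deciding whether it can succeed is NP-complete under the $l_p$ norm for every integer $p>1$. We determine its complexity for every fixed rational $p\ge1$ and for $p=\infty$, with the numbers of voters and issues unbounded. The problem is NP-complete for $p\in\{1,2,\infty\}$. For every other such $p$ it is complete for the existential theory of the reals, so it is not in NP unless NP $=\exists\mathbb R$. This holds for every non-constant scoring rule on any fixed number of candidates. For these $p$ we also construct two-candidate elections with $d$ issues in which the attack can succeed, but only at positions that take $2^{\Omega(d)}$ bits to write down.

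## 1 Introduction

A campaign against a candidate need not change any voter's opinions. It can instead change what the voters take the candidate's opinions to be. Wu et al. [2022] formalized this as *Real Value Perception Manipulation* (RVPM). Voters and candidates are points of $\mathbb R^d$, and voters rank candidates by $l_p$ distance. An adversary moves the perceived position of a target candidate by at most $\epsilon$. In the destructive variant, the adversary wants the target to lose.

Theorem 3 of Wu et al. states that this variant is NP-complete for integer $1<p\le\infty$, and the case $p=1$ is left open. Their argument for membership in NP is that a proposed position can be checked efficiently. This presumes that some successful position has a short description.

We show that, among rational $p\ge1$ and $p=\infty$, the presumption holds exactly for $p\in\{1,2,\infty\}$. For the other norms their lower bound can be raised from NP to $\exists\mathbb R$, and no further. Here $\exists\mathbb R$ is the class of problems reducible to the solvability of polynomial inequalities over the reals.

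| Norm | Destructive RVPM | Shortest successful position |
|---|---|---|
| $p\in\{1,2,\infty\}$ | NP-complete | polynomial length |
| rational $p>1$, $p\ne2$ | $\exists\mathbb R$-complete | can have length $2^{\Omega(d)}$ |

The second row is our main result. In the first row, hardness for $p=2$ and $p=\infty$ is due to Wu et al. The bound on length needs no complexity assumption.

The elections in the second row have many voters and issues, but are otherwise simple. There are two candidates, and all positions are integers on a scale that depends only on $p$. Every voter initially supports the target and agrees with the target on all but a constant number of issues. The answer does not depend on how ties are broken. Thus *the norm alone can make the adversary's problem as hard as solving arbitrary polynomial systems*.

**Related Work.** Election control goes back to Bartholdi et al. [1992], and its destructive form to Hemaspaandra et al. [2007]. Lu et al. [2019] and Estornell et al. [2020] proved NP-hardness for other attacks on spatial elections. Cleveland et al. [2025] proved it for positioning a candidate without a budget. They noted that membership of their problem in NP is unclear for non-integer $p$, because of sums of radicals. Crama and Ibaraki [1997] studied the underlying problem of avoiding balls in the Euclidean case.

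Control can be $\Sigma_2^p$-complete for rules whose winners are themselves hard to compute [Fitzsimmons et al., 2018]. Recognizing multidimensional Euclidean preferences is $\exists\mathbb R$-complete [Peters, 2017], but there all positions are unknown, whereas here only one is. We know of no earlier $\exists\mathbb R$-hardness result for election control.

The closest technique is that of Miltzow and Schmiermann [2021]. From them we take the idea of shrinking all variables to a doubly exponentially small scale, where curved constraints act like their quadratic Taylor polynomials. Their theorems assume exact addition constraints, which we do not have. Our work lies in building addition and both signs of curvature from voters, with one rival determining all the thresholds. Forcing long solutions by repeated squaring is classical; see Bienstock et al. [2020].

## 2 Preliminaries

An election has candidates $c_1,\dots,c_n\in\mathbb Q^d$ and voters $v_1,\dots,v_m\in\mathbb Q^d$. We write $\|\cdot\|$ for the $l_p$ norm, where $p$ is fixed. Each voter ranks the candidates by distance, initially without ties. A scoring rule is a non-increasing function $f:[n]\to\mathbb Q$, and a candidate earns $f(t)$ from each voter who ranks it $t$-th.

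A *manipulation* replaces $c_1$ by a point $x\in\mathbb R^d$ with $\|x-c_1\|\le\epsilon$. As in Wu et al., ties are resolved against $c_1$. The manipulation is *successful* if some rival scores at least as much as $c_1$.

**Definition 2.1 (Destructive RVPM).** Given an election, a scoring rule and a rational $\epsilon>0$, is there a successful manipulation?

With two candidates and majority voting, we call a voter $v$ *lost* if $\|x-v\|\ge\|c_2-v\|$. Success means that at least half the voters are lost. A manipulation is *strictly successful* if $\|x-c_1\|<\epsilon$ and more than half the voters strictly prefer $c_2$.

In general, let $t_j$ be the number of rivals that $v_j$ ranks above $c_1$. The vector $t$ determines all scores. Increasing an entry neither helps $c_1$ nor hurts a rival. Hence, as Wu et al. observed, the answer is yes if and only if the system

$$\|x-c_1\|\le\epsilon,\qquad \|x-v_j\|\ge R_j\quad(j\in[m])\tag{1}$$

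is feasible for some $t$ under which $c_1$ loses. Here $R_j$ is the distance from $v_j$ to its $t_j$-th closest rival, or $0$ if $t_j=0$.

The *length* of an algebraic number is the bit length of the full coefficient list of its minimal integer polynomial. For a rational number this is essentially its usual encoding length. Transcendental numbers have infinite length. The length of a point is the sum of the lengths of its coordinates.

The class $\exists\mathbb R$ consists of the problems with a polynomial-time many-one reduction to the truth of existential sentences over $(\mathbb R,+,\cdot,\le)$; see Schaefer et al. [2024]. It contains NP, and a recent preprint places it in the counting hierarchy [Meiburg, 2026]. The following problem is $\exists\mathbb R$-complete [Abrahamsen et al., 2022].

**Definition 2.2 (ETR-INV).** Given equations of the forms $x=1$, $x+y=z$ and $xy=1$, is there a solution with all variables in $[1/2,2]$?

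We also use the *ball theorem* [Basu and Roy, 2010], which gives a constant $c$ with the following property. Consider a set defined by polynomial inequalities of degree at most 3, with integer coefficients and total encoding length $L\ge2$. If the set is nonempty, it has a point of Euclidean norm at most $2^{2^{L^c}}$. If it is bounded, all its points satisfy this bound.

**Lemma 1.** *Let $g_1,\dots,g_r$ be integer polynomials of degree at most 2 and total encoding length $L$, and let $\mu=\max_{\xi\in[-6,6]^\ell}\min_j g_j(\xi)$. Then $\mu=0$ or $|\mu|\ge\gamma$, where $\gamma=2^{-2^{\mathrm{poly}(L)}}$ for a fixed polynomial.*

*Proof.* Consider pairs $(\xi,z)$ with $\xi\in[-6,6]^\ell$ and $z\ge0$. If $\mu>0$, the conditions $zg_j(\xi)\ge1$ define a nonempty set on which $z\ge1/\mu$. If $\mu<0$, the conditions $zg_j(\xi)\ge-1$ define a bounded set containing a point with $z=1/|\mu|$. Apply the ball theorem. ∎

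## 3 The $l_1$, $l_2$ and $l_\infty$ Norms

We first treat the three norms for which short certificates exist.

**Theorem 1.** *For $p\in\{1,2,\infty\}$ and arbitrary scoring rules, destructive RVPM is in NP, and every yes-instance has a successful manipulation of polynomial length. The problem is NP-hard with two candidates and majority voting.*

*Proof.* Guess $t$ and consider (1). For $p\in\{1,\infty\}$, the distance $\|x-v_j\|$ is a maximum of affine functions of $x$. Guess, for each $j$, one that is at least $R_j$. What remains is a linear program, which has a short rational solution if it is feasible.

For $p=2$, square the constraints and replace $\|x\|^2$ by a new variable $s$. This gives a rational polyhedron $Q$, in which we need a point with $s=\|x\|^2$. Since $Q$ is convex, such a point exists exactly when $Q$ has both a point with $s\le\|x\|^2$ and a point with $s\ge\|x\|^2$.

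Vavasis [1990] showed that a feasible system of rational linear inequalities and one rational quadratic inequality has a rational solution of polynomial length. The two points therefore form a short certificate. Solving a quadratic equation on the segment between them gives a successful manipulation of polynomial length.

Hardness is proved in Supplement A.1. ∎

## 4 The Remaining Norms

Fix a rational $p>1$ with $p\ne2$. Let $b$ be its denominator and put $W=2^b$, so that $W^p$ and $W^{p-1}$ are integers. From now on, constants may depend on $p$ but not on the instance.

### 4.1 Hardness Results

**Theorem 2.** *For every rational $p>1$ with $p\neq2$, destructive RVPM is $\exists\mathbb R$-complete. It remains hard with two candidates and majority voting, on instances with all of the following properties.*

- *(a) All coordinates are integers of absolute value $O(1)$, and $\epsilon=O(d)$ is an integer.*
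- *(b) Every voter initially prefers $c_1$ strictly, and differs from $c_1$ on $O(1)$ issues.*
- *(c) Either there is a strictly successful manipulation, or there is no successful one.*

We place $c_1$ at the origin. For scalars and vectors, respectively, define

$$\psi_v(x)=|x-v|^p-|x|^p,\qquad \Psi_v(x)=\sum_i\psi_{v_i}(x_i).$$

Then

$$\|x-v\|^p-\|c_2-v\|^p=\Psi_v(x)-\Psi_v(c_2)-\big(\|c_2\|^p-\|x\|^p\big).\tag{2}$$

Note that $\psi_0=0$. Once the budget is exhausted, a voter's choice thus depends only on the issues where that voter disagrees with $c_1$. By strict convexity of $|\cdot|^p$, the function $\psi_v$ is strictly increasing for $v<0$ and strictly decreasing for $v>0$.

Let

$$\chi_v(y)=\psi_v(1+y)-\psi_v(1),\qquad S=\{0,\ 2,\ 1-W,\ 1-1/W\}.$$

**Definition 4.1 (Test).** A *test* on $y\in\mathbb R^h$ is an inequality $\sum_i\chi_{v_i}(y_i)\ge r$, where $v\in S^h$ has $O(1)$ nonzero entries. We call $r$ its *threshold*.

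We show first that elections can enforce tests, and then that tests can imitate quadratic inequalities.

#### From Tests to Elections

All thresholds must come from a single rival, and the threshold $0$ must be met exactly, although distances may be irrational. The next lemma arranges this with a few *anchor* issues, on which the adversary's best possible gain is known. It is proved in Supplement A.2.

**Lemma 2.** *There is a function $\Gamma:(0,\infty)\to\mathbb R$ with $\Gamma(1)>0$ and $\Gamma'(1)>0$ for which the following holds. For every finite nonempty set $P$ of positive rationals, there are a dimension $d_0$, points $c^\ast,z^\ast\in\mathbb Q^{d_0}$, and finite sets $B\subset\mathbb Q^{d_0}$ and $A_\rho\subset\mathbb Q^{d_0}$ for $\rho\in P$, such that the functions $G_u(z)=\Psi_u(z)-\Psi_u(c^\ast)$ satisfy:*

- *(i) $\|c^\ast\|^p=1+\Gamma(1)$.*
- *(ii) $G_u(z^\ast)=\Gamma(\rho)$ for $u\in A_\rho$, and $G_u(z^\ast)>\Gamma(1)$ for $u\in B$.*
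- *(iii) If $G_u(z)\ge0$ for all $u\in B$, then each $A_\rho$ contains some $u$ with $G_u(z)\le\Gamma(\rho)$.*

Call a threshold *admissible* if it equals $\Gamma(1)-\Gamma(\rho)$ for a positive rational $\rho$. Zero is admissible. Since $\Gamma'(1)\neq0$, there are admissible thresholds of both signs arbitrarily close to zero.

**Lemma 3.** *Fix finitely many admissible thresholds. Consider a system of tests with these thresholds, all of whose solutions lie in $[-1,1]^h$. In polynomial time we can build a two-candidate election satisfying (a) and (b), with $\Theta(h)$ issues and $O(1)$ voters per test, such that:*

1. *If some $y$ passes all tests strictly, there is a strictly successful manipulation.*
2. *The first $h$ coordinates of every successful manipulation are $\kappa(\mathbf 1+y)$ for some $y$ passing all tests. Here $\kappa$ is a constant positive integer.*

*Proof.* Apply Lemma 2 to a set $P$ that yields the thresholds. We use $h$ main issues, $d_0$ anchor issues, and some spare issues.

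For each test with vector $v$ and threshold $\Gamma(1)-\Gamma(\rho)$, create a voter $(v,u,0)$ for every $u\in A_\rho$. Also create a voter $(0,u,0)$ for every $u\in B$. Call these voters *active*, and let $m_0$ be their number. Add $m_0-1$ voters at the origin. Every voter has norm $O(1)$.

Choose $\epsilon$ to be a power of $W$ that exceeds twice the norm of every voter and satisfies

$$2^ph+\|z^\ast\|^p+1<\epsilon^p=O(h).$$

Use $\epsilon^p-1-h\ge1$ spare issues, and put $c_1=0$ and $c_2=(\mathbf 1,c^\ast,\mathbf 1)$. By (i),

$$\|c_2\|^p=\epsilon^p+\Gamma(1)>\epsilon^p.$$

Hence every voter initially prefers $c_1$ strictly, and the voters at the origin are never lost. Success therefore means that all active voters are lost.

For $x=(\mathbf 1+y,z,z')$ and an active voter $(v,u,0)$, the quantity (2) equals

$$\sum_i\chi_{v_i}(y_i)+G_u(z)-\Gamma(1)-\big(\epsilon^p-\|x\|^p\big).\tag{3}$$

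Suppose $y$ passes all tests strictly. Take $z=z^\ast$ and choose $z'$ so that $\|x\|=\epsilon$. By (ii), the value (3) is positive for every active voter. It stays positive when we shrink $z'$ slightly, which gives a strictly successful manipulation.

Conversely, suppose $x$ is successful, so that (3) is nonnegative for all active voters. Since $\|x\|\le\epsilon$, we get $G_u(z)\ge\Gamma(1)>0$ for all $u\in B$. For a given test, use the voter whose $u\in A_\rho$ is supplied by (iii). Then (3) gives $\sum_i\chi_{v_i}(y_i)\ge\Gamma(1)-\Gamma(\rho)$, so $y$ passes the test.

All coordinates come from a fixed finite set of rationals. Multiplying the instance by a common denominator $\kappa$ gives (a). ∎

#### From Quadratic Inequalities to Tests

By combining the positions in $S$, we can prescribe slope and curvature independently.

**Lemma 4.** *There are positive integers $\lambda$ and $N$ such that, for all integers $\alpha,\beta\in[-5,5]$, some $v^{\alpha,\beta}\in S^N$ satisfies*

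$$F_{\alpha,\beta}(y):=\sum_{k=1}^N\chi_{v^{\alpha,\beta}_k}(y)=\lambda(\alpha y+\beta y^2)+O(|y|^3)\qquad(y\to0).$$

*Moreover, $v^{0,0}=0$, and $v^{0,1}$ has an entry $0$ and an entry $2$.*

*Proof.* For $w=1-v\ne0$, Taylor expansion gives

$$\chi_v(y)=p\big(\operatorname{sign}(w)|w|^{p-1}-1\big)y+\binom p2\big(|w|^{p-2}-1\big)y^2+O(|y|^3).$$

Omit the positive rational factors $p$ and $\binom p2$. The coefficient pairs for $w=W$, $w=1/W$ and $w=-1$ are then the rational vectors

$$J_1=(W^{p-1}-1,\ W^{p-2}-1),\quad J_2=(W^{1-p}-1,\ W^{2-p}-1),\quad J_3=(-2,0).$$

They satisfy

$$J_1+W^{p-2}J_2+\tfrac12(W^{p-1}-1)(1-1/W)\,J_3=0.\tag{4}$$

Since $p>1$, clearing denominators turns (4) into a relation with positive integer coefficients. The nonnegative integer combinations of the three pairs therefore form a group. Since $p\ne2$, the vectors $J_1$ and $J_3$ are independent. With the omitted factors restored, this group is a subgroup of $\mathbb Q^2$ of rank two, so it contains $\lambda\mathbb Z^2$ for some positive integer $\lambda$.

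For each $(\alpha,\beta)$, list positions whose pairs sum to $\lambda(\alpha,\beta)$, using the empty list for $(0,0)$. Append the integer form of (4) to the list for $(0,1)$, so that it contains the position $2$. Pad every list with at least one zero to a common length $N$. ∎

Call $q(Y)=\sum_i(\alpha_iY_i+\beta_iY_i^2)$ a *small form* if it involves at most five variables and has integer coefficients in $[-5,5]$. Let $|Y|_q$ be the largest absolute value of a variable occurring in $q$.

We represent each $Y_i$ by a *block* of coordinates $y_{i1},\dots,y_{iN}$. The *tests of $q$* are

$$\sum_i\sum_{k=1}^N\chi_{v^{\alpha_i,\beta_i}_{\pi(k)}}(y_{ik})\ge0\qquad\text{for every permutation }\pi\text{ of }[N].\tag{5}$$

There are constantly many of them. Although the inequality $Y_i^2\ge0$ is vacuous, its tests are not: they force the coordinates of block $i$ to be nearly equal.

**Lemma 5.** *There are constants $K\ge1$ and $0<\eta\le1/(10K)$ such that the following holds for every small form $q$. Suppose all $|y_{ik}|\le\eta$, and let $Y_i$ be the average of block $i$.*

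1. *If every block is constant and $q(Y)>K|Y|_q^3$, then $y$ passes the tests of $q$ strictly.*
2. *If $y$ passes the tests of $q$ and of every form $Y_i^2$, then $q(Y)\ge-K|Y|_q^3$, and $|y_{ik}|\le2|Y_i|$ for all $i,k$.*

*Proof.* On constant blocks, the left side of (5) is $\lambda q(Y)+O(|Y|_q^3)$. This gives part 1.

For part 2, fix a block $i$ and let $M=\max_k|y_{ik}|$. Let $s_1,\dots,s_N$ be the slopes at $0$ of the summands of $F_{0,1}$. These slopes sum to zero. Put $L_\pi=\sum_ks_{\pi(k)}y_{ik}$.

The tests of $Y_i^2$ give $L_\pi\ge-O(M^2)$ for every $\pi$. Since $\sum_\pi L_\pi=0$ and $N$ is constant, it follows that $|L_\pi|=O(M^2)$.

Given $k\ne l$, take two permutations that place an entry $0$ and an entry $2$ at positions $k,l$ in opposite orders, and agree elsewhere. These entries have slopes $0$ and $-2p$. Subtracting gives $2p\,|y_{ik}-y_{il}|=O(M^2)$, and hence $M\le|Y_i|+O(M^2)$. For small $\eta$ this implies $M\le2|Y_i|$, and so $y_{ik}-Y_i=O(Y_i^2)$.

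The average of $y_{ik}^2$ over the block is therefore $Y_i^2+O(Y_i^4)$. Averaging (5) over $\pi$ yields

$$0\le\sum_i\frac1N\sum_kF_{\alpha_i,\beta_i}(y_{ik})=\lambda q(Y)+O(|Y|_q^3).$$

Choose $K$ to cover the error terms in both parts, and then decrease $\eta$ if necessary. ∎

#### The Reduction

To absorb the cubic errors, we start from inequalities that can be satisfied with some slack. A *plain system* in variables $\xi_1,\dots,\xi_\ell$ consists of inequalities of the forms

$$\alpha_0+\sum_i\alpha_i\xi_i\ge0\qquad\text{and}\qquad\beta_0+\sum_i\beta_i\xi_i^2\ge0.$$

Each has at most four variables and integer coefficients in $[-5,5]$, and the inequalities $5\pm\xi_i\ge0$ are always included. The next lemma is proved in Supplement A.3.

**Lemma 6.** *An ETR-INV instance can be turned in polynomial time into a plain system with the following property. If the instance is solvable, some point satisfies all the inequalities strictly. Otherwise the system is infeasible.*

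*Proof of Theorem 2.* For membership, encode the choice of each $t_j$ in (1) by indicator variables restricted to $\{0,1\}$. The scores are linear in these variables. The relation $s=|u|^p$ is expressed by $s\ge0$ and $s^{2b}=u^{2bp}$. This gives an existential sentence of polynomial length.

For hardness, let $g_j(\xi)\ge0$ be the plain system from Lemma 6, and take its $\mu$ and $\gamma$ from Lemma 1. Then $\mu\ge\gamma$ if the ETR-INV instance is solvable, and $\mu\le-\gamma$ otherwise. Choose a polynomially bounded $k\ge1$ with

$$250K\,2^{-2^k}<\gamma.\tag{6}$$

Introduce blocks for variables $D_0,\dots,D_k$ and $X_1,\dots,X_\ell$. The intention is that $D_k$ is tiny and $X=D_k\xi$. Include the tests of the following small forms:

- the square of each variable;
- $D_{i+1}-D_i^2$ and $3D_i^2-D_{i+1}$, for $0\le i<k$;
- for each $g_j$, its homogenization $q_j$, which is $\alpha_0D_k+\sum_i\alpha_iX_i$ or $\beta_0D_k^2+\sum_i\beta_iX_i^2$.

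For every coordinate $y$ of every block, add the *range tests*

$$\chi_{1-W}(y)\ge r_-\qquad\text{and}\qquad\chi_2(y)\ge r_-.$$

The first function is strictly increasing and the second strictly decreasing, and both vanish at $0$. We can therefore fix an admissible $r_-<0$ for which these tests imply $|y|\le\eta$. They hold strictly on $[-\eta',\eta']$ for some constant $0<\eta'\le\eta$.

Finally, for every coordinate $y$ of the block of $D_0$, add the *seed test* $\chi_{1-W}(y)\ge r_+$. Here $r_+$ is a fixed admissible threshold with $0<r_+<\chi_{1-W}(\eta')$.

*If the instance is solvable, the tests can be passed strictly.* By continuity, there is a point $\xi$ with no zero coordinate and with $g_j(\xi)\ge\gamma/2$ for all $j$. Make every block constant, with

$$D_0=\eta',\qquad D_{i+1}=2D_i^2,\qquad X=D_k\xi.$$

All these values are nonzero and lie in $[-\eta',\eta']$, and $D_k\le2^{-2^k}$. The range and seed tests hold strictly. For the others we apply part 1 of Lemma 5.

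- Each variable $Y$ satisfies $Y^2>K|Y|^3$.
- Both forms linking $D_i$ and $D_{i+1}$ have value $D_i^2>KD_i^3$, and $D_{i+1}\le D_i$.
- By (6), $q_j\ge\gamma D_k^2/2>K(5D_k)^3$, and every $|X_i|\le5D_k$.

*If the tests can be passed, the instance is solvable.* The range tests let us apply part 2 of Lemma 5 to the block averages. The seed tests give $0<D_0\le\eta$. Suppose $D_i>0$, and put $M=\max(D_i,|D_{i+1}|)\le\eta$. Then

$$D_i^2-KM^3\le D_{i+1}\le3D_i^2+KM^3.$$

Thus $|D_{i+1}|\le4M^2<M$, which forces $M=D_i$. It follows that $D_i^2/2\le D_{i+1}\le4D_i^2$. By induction,

$$0<4D_k\le(4\eta)^{2^k}\le2^{-2^k}.\tag{7}$$

Next put $M=\max(D_k,|X_i|)$. The forms $5D_k\pm X_i$ give $M\le5D_k+KM^3\le5D_k+M/6$, so $|X_i|\le6D_k$. Hence $\xi=X/D_k$ lies in $[-6,6]^\ell$.

Dividing $q_j\ge-K(6D_k)^3$ by $D_k$ or by $D_k^2$, as appropriate, gives $g_j(\xi)\ge-216KD_k$. By (6) and (7), this exceeds $-\gamma$. Therefore $\mu>-\gamma$, and the instance is solvable.

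We used only the thresholds $r_-$, $0$ and $r_+$. Lemma 3 now produces an election satisfying (a), (b) and (c) that has a successful manipulation exactly when the ETR-INV instance is solvable. ∎

In these elections the attack fails exactly when the budget ball is covered by the open balls around the active voters that have $c_2$ on their boundary. This gives a purely geometric consequence. We write $\forall\mathbb R$ for the class of complements of problems in $\exists\mathbb R$.

**Corollary 1.** *For every rational $p>1$ with $p\ne2$, it is $\forall\mathbb R$-complete to decide whether a closed $l_p$ ball is covered by given open $l_p$ balls. Here the dimension is part of the input, and each ball is given by a rational center and a rational boundary point.*

### 4.2 Length of Successful Manipulations

The same construction shows, unconditionally, that a successful position need not be a short certificate.

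**Theorem 3.** *For every rational $p>1$ with $p\ne2$ and infinitely many $d$, there is a two-candidate majority election with $d$ issues and $O(d)$ voters, satisfying (a) and (b), that has a strictly successful manipulation, but in which every successful manipulation has length $2^{\Omega(d)}$.*

*Proof.* Run the construction with an arbitrary $k\ge1$, omitting the variables $X_i$ and the forms $q_j$. The election has $d=\Theta(k)$ issues and $O(k)$ voters. As before, it has a strictly successful manipulation.

Consider any successful manipulation. By (7) and Lemma 5, the block of $D_k$ has a coordinate $y$ with $0<|y|\le2^{-2^k}$. The corresponding coordinate of the manipulation is $\theta=\kappa(1+y)$. We may assume that $\theta$ is algebraic.

Let its minimal polynomial $\Pi$ have degree $e$ and coefficients of absolute value at most $H$. Since $\Pi$ is irreducible and $\theta\ne\kappa$, the integer $\Pi(\kappa)$ is nonzero. The mean value theorem gives

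$$1\le|\Pi(\kappa)-\Pi(\theta)|\le\kappa\,2^{-2^k}\,e^2H(2\kappa)^e.$$

Hence $e+\log H=\Omega(2^k)$. ∎

Strict success is an open condition, so these elections do have rational successful manipulations. All of them are exponentially long.

### 4.3 Arbitrary Scoring Rules

Hardness does not depend on the use of majority voting.

**Theorem 4.** *For every rational $p>1$ with $p\ne2$, every fixed $n\ge2$, and every fixed non-constant scoring rule $f:[n]\to\mathbb Q$, destructive RVPM is $\exists\mathbb R$-complete.*

The proof, in Supplement A.4, adds near-copies of $c_2$. They move the contest between $c_1$ and $c_2$ to the first position where $f$ drops.

## 5 Conclusion

For rational $p\ge1$ and $p=\infty$, destructive perception manipulation is NP-complete under $l_1$, $l_2$ and $l_\infty$, and $\exists\mathbb R$-complete otherwise. Under the three exceptional norms, a voter's decision is piecewise linear in the perceived position once the budget is spent. Under the others, voters can impose curvature of either sign. For those norms, unless NP $=\exists\mathbb R$, no polynomial-time procedure translates the problem exactly into satisfiability or mixed-integer linear programming.

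Our results have several limitations. They concern the exact problem, and our hard instances have doubly exponentially small margins. A manipulation with margin $2^{-\mathrm{poly}}$ can be rounded to a short one. The reductions use unboundedly many issues and distinct opinions, so they do not address the cases in which either is constant. Lemmas 2 and 4 use the rationality of $p$. Finally, we do not treat constructive control, whose counterpart of (1) is convex.

# Supplementary Materials

## A Missing Proofs

### A.1 Proof of Theorem 1 (Hardness)

For $p=\infty$, NP-hardness with two candidates and majority voting is part of Theorem 3 of Wu et al. [2022].

**The $l_2$ norm.** We restate the reduction of Wu et al. with rational data. Take a 3-SAT formula with $r$ clauses on variables $1,\dots,\ell-1$, padded so that $\ell$ is a perfect square. Use $2\ell+2$ issues. Put $c_1=0$ and $\epsilon=\sqrt\ell$, and let $c_2$ be $0$ on the first $\ell$ issues and $1$ on the rest.

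Create the voters $\pm e_i$ for $i\in[\ell]$, and $r$ voters at the origin. For each clause, create the voter $-(2e_\ell+\sum\pm e_i)$, where the sum runs over its three literals with their signs.

A voter $v$ is lost if and only if $\|x\|^2-2\langle v,x\rangle\ge\ell+2$. This requires $-\langle v,x\rangle\ge1$. Success thus requires losing one voter from each pair $\pm e_i$, together with all clause voters. The budget then forces $x_i=\pm1$ for $i\in[\ell]$, and every clause has a true literal. Conversely, a satisfying assignment, extended by $x_\ell=1$ and zeros, is successful.

**The $l_1$ norm.** We reduce from Clique. Take a graph with $\ell$ vertices and $r$ edges, and a target size $s\ge2$ with $r\ge\binom s2$. After adding isolated vertices, we may assume $k=\ell-s\ge3$. Use $\ell+2$ issues, with $c_1=0$, $\epsilon=k$ and $c_2=(0;k,k)$.

Define $\omega(x,v)=\sum_{i:\,x_iv_i>0}\min(|x_i|,|v_i|)$. Since $\|x-v\|=\|x\|+\|v\|-2\omega(x,v)$, a voter $v$ is lost if and only if

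$$\|x\|-2\omega(x,v)\ge2k-2\omega(c_2,v).$$

We use three kinds of voters, none of whom is lost at $x=0$.

1. The voters $(-\mathbf 1;k/2,-1)$ and $(-\mathbf 1;-1,k/2)$. Both are lost exactly when $x=(y;0,0)$ with $y\ge0$ and $\sum_iy_i=k$.
2. For each vertex $i$, the voter $(2e_i;k/2+1,0)$. For $x$ as above, this voter is lost exactly when $y_i\le1$.
3. For each edge $ij$, the voter $(e_i+e_j;k/2,0)$. For $x$ as above, this voter is lost exactly when $y_i=y_j=0$.

Take $r+1$ copies of each voter of the first two kinds, and put $T=(\ell+2)(r+1)+\binom s2$. Add voters at the origin, who are never lost, until there are $2T-1$ voters in total.

Success requires losing $T$ voters, and hence all voters of the first two kinds and at least $\binom s2$ of the third. Then $y$ has at least $k$ nonzero entries. Its zero set therefore has at most $s$ vertices and spans at least $\binom s2$ edges, so it is an $s$-clique. Conversely, the indicator vector of the complement of an $s$-clique is a successful choice of $y$. ∎

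### A.2 Proof of Lemma 2

It suffices to achieve (ii), (iii) and

$$\Gamma(1)=\|c^\ast\|^p+s-t^p\tag{8}$$

for positive integers $s,t$ that depend only on $p$. Indeed, we can then append $s$ coordinates on which $c^\ast$ is $1$ and all the other vectors are $0$, which leaves every $G_u$ unchanged. Dividing all vectors by $t$, and $\Gamma$ by $t^p$, preserves (ii) and (iii) and gives (i).

**Case $1<p<2$.** Take $c^\ast=(1,1)$, $z^\ast=0$, $B=\emptyset$ and $A_\rho=\{(\rho,-\rho),(-\rho,\rho)\}$. Then (ii) holds with

$$\Gamma(\rho)=2\rho^p+2-(1+\rho)^p-|1-\rho|^p.$$

We have $\Gamma(1)=4-2^p>0$ and $\Gamma'(1)=p(2-2^{p-1})>0$. Equation (8) holds with $s=t=2$.

For real $\zeta$, concavity and subadditivity of the power $p/2$ give Clarkson's inequality

$$|\zeta-\rho|^p+|\zeta+\rho|^p\le2(\zeta^2+\rho^2)^{p/2}\le2|\zeta|^p+2\rho^p.$$

Apply it to both coordinates of $z$. It shows that the average of $\Psi_u(z)$ over $u\in A_\rho$ is at most $2\rho^p$, its value at $z^\ast$. Hence the average of $G_u(z)$ is at most $\Gamma(\rho)$, which gives (iii).

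**Case $p>2$.** Let $w$ be a power of $W$, so that $T=w^{p-1}$ is an integer. Define

$$H(\zeta)=\psi_{1-w}(\zeta)+(T-1)\psi_1(\zeta)=|\zeta+w-1|^p+(T-1)|\zeta-1|^p-T|\zeta|^p.$$

Then

$$H(1)-H(0)=(w^p-2T+1)-(w-1)^p.$$

Divided by $T$, this tends to $p-2>0$ as $w\to\infty$. Fix $w\ge2$ for which it is positive.

We claim that $H(\zeta)\le H(1)$ for all $\zeta\ge0$. For $\zeta>1$, put $\sigma=1/\zeta$. Then

$$\frac{H'(\zeta)}{p\,\zeta^{p-1}}=\big(1+(w-1)\sigma\big)^{p-1}+(T-1)(1-\sigma)^{p-1}-T.$$

The right side is convex in $\sigma$ and vanishes at $\sigma=0$ and $\sigma=1$. So $H$ is non-increasing on $[1,\infty)$.

For $0\le\zeta<1$, put $\sigma=\zeta/(1-\zeta)$. Then

$$\frac{H'(\zeta)}{p\,(1-\zeta)^{p-1}}=(w\sigma+w-1)^{p-1}-(w\sigma)^{p-1}-(T-1).$$

The right side increases with $\sigma$, so on $[0,1)$ the sign of $H'$ can only change from negative to positive. The maximum of $H$ on $[0,1]$ is therefore at an endpoint. Since $H(1)>H(0)$, the claim follows.

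Set $\Gamma(\rho)=\rho^p(H(1)-H(0))$ and $c^\ast=0$. Then $\Gamma(1)>0$ and $\Gamma'(1)>0$, and (8) holds with $s=w^p-2T+1$ and $t=w-1$.

Give each $\rho\in P$ its own group of $T$ coordinates, on which $z^\ast$ equals $\rho$. Let $A_\rho$ consist of the $T$ vectors supported on this group that have one entry $\rho(1-w)$ and all other entries $\rho$. By homogeneity, $G_u(z^\ast)=\Gamma(\rho)$ for $u\in A_\rho$. For $z\ge0$, the claim gives

$$\frac1T\sum_{u\in A_\rho}G_u(z)=\frac{\rho^p}{T}\sum_{k\text{ in the group}}\big(H(z_k/\rho)-H(0)\big)\le\Gamma(\rho).$$

Finally, let $B$ consist of the vectors $-Me_k$ over all coordinates $k$, for a large integer $M$. For such a vector $u$, monotonicity of $\psi_{-M}$ shows that $G_u(z)\ge0$ exactly when $z_k\ge0$. This proves (iii). If $k$ lies in the group of $\rho$, then $G_u(z^\ast)=(M+\rho)^p-M^p-\rho^p$. This exceeds $\Gamma(1)$ for large $M$, which completes (ii). ∎

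### A.3 Proof of Lemma 6

Replace each equation $xy=1$ by $x+y-s=0$ and $s^2-x^2-y^2-2=0$, with a new variable $s$. Write every equation as two inequalities. Write the range of each original variable as $2x-1\ge0$ and $2-x\ge0$.

This gives an equivalent system $g_j\ge0$. Each inequality has one of the two permitted forms and at most three variables, and every solution has its coordinates in $[1/2,4]$. Take $\gamma$ from Lemma 1 for this system, and choose a polynomially bounded $k$ with $2^{-2^k}<\gamma$.

Add variables $\delta_0,\dots,\delta_k$ and $w_0,\dots,w_{k-1}$, with the inequalities

$$\delta_i\ge0,\qquad 1-2\delta_0\ge0,\qquad w_i-1-\delta_{i+1}\ge0,\qquad 1+\delta_i^2-w_i^2\ge0.$$

Relax $g_j\ge0$ to $g_j+\delta_k\ge0$ if $g_j$ is linear, and to $g_j+\delta_k^2\ge0$ otherwise. Add the bounds $5\pm\xi\ge0$ for every variable $\xi$. The result is a plain system.

Suppose the instance is solvable, and take a solution. Set $\delta_0=1/4$, and successively choose

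$$1<1+\delta_{i+1}<w_i<\sqrt{1+\delta_i^2}.$$

Then every inequality holds strictly.

Conversely, any solution of the plain system has $(1+\delta_{i+1})^2\le1+\delta_i^2$. Thus $\delta_{i+1}\le\delta_i^2$, and $\delta_k\le2^{-2^k}<\gamma$. It follows that $g_j>-\gamma$ for all $j$ at this point. By Lemma 1, the system $g_j\ge0$ is feasible. ∎

### A.4 Proof of Theorem 4

Membership was shown in Theorem 2. For hardness, let $j$ be the first index with $\Delta=f(j)-f(j+1)>0$, so that $f(1)=\dots=f(j)$. Start from the election built for Theorem 2, before it is multiplied by $\kappa$. Call its $m$ voters *original*.

**Candidates.** Add $j-1$ new issues, on which all existing points are $0$. Add $j-1$ *clones* of $c_2$. Clone $i$ agrees with $c_2$ except on two issues: it has value $\sigma$ on new issue $i$, and value $\tau_i$ in place of $1$ on the first spare issue. Here $\sigma>0$ is a small rational, and the $\tau_i\in(0,1)$ are distinct rationals with

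$$\sigma^p<1-\tau_i^p<2\sigma^p.$$

Every original voter is $0$ on these issues, and so prefers each clone to $c_2$.

Put the remaining $n-j-1$ candidates at distinct points on the positive axis of a spare issue. We place them so far away that every voter, including those added below, ranks them last under every manipulation.

**Voters.** Let $\phi(M)=(M+1)^p-M^p$. Fix positive integers $M$ and $M'$ with $\phi(M)>2$ and $\phi(M')>\phi(M)+1$. For each clone $i$, add $m+1$ voters who have value $-M'\sigma$ on new issue $i$, value $-M\sigma$ on the other new issues, and $0$ elsewhere.

For such a voter, compare the $p$-th powers of the distances to clone $i'$ and to $c_2$. The difference is $\phi(M)\sigma^p-(1-\tau_{i'}^p)>0$ if $i'\ne i$. For $i'=i$ it is the larger amount $\phi(M')\sigma^p-(1-\tau_i^p)$.

Choose $\sigma$ so that $\sigma^p<\Gamma(1)$ and the added voters have norm less than $(\|c_2\|-\epsilon)/2$. Under every manipulation, the voters added for clone $i$ then rank $c_1$ first, $c_2$ second, and clone $i$ in position $j+1$. There are no initial ties, and all parameters can be computed in polynomial time.

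**Scores.** Under any manipulation, $c_1$ falls short of the maximum possible score by at most $m\Delta$. Each clone falls short by at least $(m+1)\Delta$. A distant candidate earns at most $f(j+1)$ from every voter, whereas $c_1$ earns at least that much, and more from the voters at the origin. So only $c_2$ can defeat $c_1$.

Added voters exist only if $j\ge2$, and then they give $c_1$ and $c_2$ equal scores. An original voter who weakly prefers $c_2$ ranks $c_2$ in position $j$ and $c_1$ in position $j+1$. Every other original voter ranks $c_1$ among the first $j$ and $c_2$ in position $j+1$. Hence $c_2$ scores at least as much as $c_1$ exactly when at least half the original voters weakly prefer $c_2$.

Identity (3) remains valid with the new issues, because the original voters and $c_2$ are $0$ on them. The proof of Lemma 3 therefore applies unchanged, and a successful manipulation exists exactly when the ETR-INV instance is solvable. ∎
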